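# Revisiting Lazy Features: a sharp noise threshold and the role of depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the lazy regime, training moves each hidden neuron of a network of width $m$ by about $m^{-1/2}$. St-Arnaud, Carvalho and Farnadi observed that the last hidden layer still moves in aggregate, and argued that a ReLU network with two hidden layers thereby acquires features relevant to its task. In this work, we determine how far this conclusion can be strengthened. The layer moves by an amount of order one, yet it ends within distance $m^{-1/4}$ of a layer that has exactly the untrained distribution, and this exponent is optimal. We then observe the pre-activations through Gaussian noise of size $\eta$ and prove a sharp threshold. If $\eta\gg m^{-1/3}$, no procedure can tell that training took place. If $\eta\ll m^{-1/3}$, the layer alone identifies the training set within a fixed pool of inputs, even when the noise is polynomially larger than the movement of every neuron. For one-hot inputs, early stopping and at least two hidden layers, it also determines the learned update of the output up to sign. With one hidden layer, noise $\eta\gg m^{-1/2}$ already erases everything about the kernel regression coefficients except their magnitudes.

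## 1 Introduction

Hidden representations are often the part of a trained network that is kept. Word embeddings, for example, are reused after the output layer and the random initialization have been discarded. The neural tangent kernel (NTK) of Jacot et al. (2018) appears unable to explain this practice, because in the corresponding "lazy regime" each neuron stays close to its initial value (Chizat et al., 2019; Yang and Hu, 2021).

St-Arnaud et al. (2025) contest this reading. They keep the last hidden layer at a finite width $m$ and send the earlier widths to infinity. Their Table 1 reports that the aggregate deviation of this layer does not vanish, and their Proposition 4 states that inner products between embeddings vary during training. They also argue that ReLU activations and a second hidden layer remove the obstruction found by Yang and Hu (2021) for one-hot inputs.

These statements compare a layer with its own initialization. However, a random matrix can move a long way while keeping its distribution, in which case a user who receives only the final matrix learns nothing. Our first contribution shows that almost all of the aggregate deviation is of this kind. The part that cannot be explained in this way has exact order $m^{-1/4}$ (Theorem 1).

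Our second contribution measures the strength of what remains. We add noise of size $\eta$ to each pre-activation and allow arbitrary processing of the result. Theorem 2 shows that the information disappears exactly at the scale $\eta=m^{-1/3}$, for every depth and every stopping time. This limits every possible way of recovering features from the layer. Below the threshold, we construct explicit estimators of the training set and of the kernel regression coefficients. Theorem 3 then shows that, for one-hot inputs and $m^{-1/2}\ll\eta\ll m^{-1/3}$, a second hidden layer changes what can be recovered.

## 2 Related work

We review two lines of work, on features and on the information held in trained parameters, and then locate our results with respect to both.

### 2.1 Features in the lazy regime

Jacot et al. (2018) remark that vanishing changes in individual neurons have a collective effect on the output. Yang and Hu (2021) prove that the normalized feature kernel stays constant in the NTK limit. St-Arnaud et al. (2025), the closest work to ours, study the finer scale of unnormalized norms and inner products. For wide Bayesian networks, Hron et al. (2022) prove that the posterior of the hidden weights approaches the prior in Kullback–Leibler divergence. Theorem 2 shows that ReLU layers trained by gradient flow behave differently.

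### 2.2 Information in trained parameters

Haim et al. (2022) reconstruct training data from the optimality conditions of margin maximization. Guarantees in this direction are studied by Smorodinsky et al. (2024) and Shen et al. (2026). In the NTK regime, Loo et al. (2024) recover the training set from the initial and final parameters. These methods use the exact parameters of the whole network.

In the other direction, the Gaussian mechanism hides a change by adding noise larger than its Euclidean norm (Dwork and Roth, 2014). For the last hidden layer, that argument requires $\eta\gg1$.

Our estimators use neurons that meet the kink of the ReLU at a training input. Williams et al. (2019) described the attraction of kinks to data points for univariate networks outside the kernel regime.

### 2.3 Gaps in the literature and road map

To our knowledge, no earlier work determines the precision needed to extract information from a lazily trained hidden layer alone. After fixing notation and the model in Sections 3 and 4, we proceed along two axes.

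**Size of the change.** Section 5 couples the trained layer with an untrained one and finds the optimal distance between them.

**Information in the change.** Section 6 proves the noise threshold and the separation between depths. Its main tool is a bound showing that Gaussian noise hides arbitrary, mutually dependent perturbations of a random sparse set of neurons.

## 3 Notation

We fix a pool of inputs $x_1,\dots,x_N\in\mathbb R^{n_0}$, such as a vocabulary. The training set is a nonempty index set $X\subseteq[N]$ of size $n$, with labels $y\in\mathbb R^n$. The network has $L-1\ge1$ hidden layers, activation $\sigma(u)=u_+$ and no biases. Its last hidden layer has width $m$, and we write
$$\epsilon=m^{-1/2},\qquad \ell=\log m,\qquad \tau=m^{-1/4}.$$
Limits are taken as $m\to\infty$, with the pool, labels, depth and stopping time fixed. The noise level $\eta$ may depend on $m$.

The usual kernels are $\Sigma^{(1)}(x,x')=\Theta^{(1)}_\infty(x,x')=x^\top x'/n_0$ and, for $z\sim\mathcal N(0,\Sigma^{(l)})$,
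$$\Sigma^{(l+1)}(x,x')=\mathbb E[\sigma(z(x))\sigma(z(x'))],$$
$$\Theta^{(l+1)}_\infty(x,x')=\Sigma^{(l+1)}(x,x')+\mathbb P(z(x)>0,\,z(x')>0)\,\Theta^{(l)}_\infty(x,x').$$
Let $\Sigma$ and $\Theta$ be the matrices of $\Sigma^{(L-1)}$ and $\Theta^{(L-1)}_\infty$ on the pool. Let $\Gamma$ and $K$ be those of $\Sigma^{(L)}$ and $\Theta^{(L)}_\infty$ on $X$. We assume that $\Sigma$ is positive definite, which implies the same for $\Theta$, $\Gamma$ and $K$. This holds for linearly independent inputs if $L=2$, and for nonzero, pairwise non-colinear inputs if $L\ge3$ (Appendix A).

Let $\mu=\mathcal N(0,\Sigma)$, with density $\varphi$, and let $\gamma=\mathcal N(0,1)\otimes\mu$. The law $\gamma$ is the standard Gaussian for the norm $\|(b,z)\|^2=b^2+z^\top\Sigma^{-1}z$. We write $|\cdot|$ for the Euclidean norm and $e_j$ for the standard basis vectors. For $z\in\mathbb R^N$, put
$$S(z)=\{j\in X:z_j>0\},\qquad d(z)=\min_{j\in X}|z_j|.$$
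If $(b,z)\sim\gamma$ and $R=1+\|(b,z)\|$, then summing over the shells $i\le R<i+1$ gives
$$\mathbb E\big[R^q\,\mathbf 1\{d(z)\le uR\}\big]\le C_q\,u\qquad(q,u\ge0).\tag{1}$$

The $m\times N$ matrix $\Xi$ has i.i.d. standard normal entries and is independent of training and of all auxiliary variables. Total variation distance is denoted by $\mathrm{TV}$. For deterministic matrices, we have the *shift bound* $\mathrm{TV}(Z+\eta\Xi,Z'+\eta\Xi)\le\|Z-Z'\|_F/\eta$.

## 4 Background on the last hidden layer

When the earlier layers are infinitely wide, the pre-activations of the last hidden layer start as independent Gaussian vectors and evolve under the kernel $\Theta$ (Jacot et al., 2018). This is the setting of St-Arnaud et al. (2025, Section 5). We take it as our model, with the squared loss and with the derivative of the ReLU written out. For $L=2$, it is exactly gradient flow on a finite network.

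**Definition 1 (Training dynamics).** Neuron $k\in[m]$ has an output weight $a_k$ and pre-activations $z_k\in\mathbb R^N$. The pairs $(a_k(0),z_k(0))$ are i.i.d. with law $\gamma$. The output is $f(x_j)=\epsilon\sum_ka_k\sigma(z_{kj})$, the residuals are $r_j=y_j-f(x_j)$ for $j\in X$, and
$$\dot a_k=\epsilon\sum_{j\in X}r_j\,\sigma(z_{kj}),\qquad \dot z_k=\epsilon a_k\sum_{j\in X}r_j\,g_{kj}\,\Theta e_j.\tag{2}$$
The gate $g_{kj}\in[0,1]$ equals $1$ if $z_{kj}>0$ and $0$ if $z_{kj}<0$. Once a neuron satisfies $z_{kj}\le0$ for all $j\in X$, its gates remain zero, as under the usual convention $\sigma'(0)=0$. The *layer* $H_t$ is the $m\times N$ matrix with rows $z_k(t)$. Its column $j$ is the embedding of $x_j$.

Our results hold for any measurable choice of an absolutely continuous solution of (2).

An inequality containing the letter $M$ has the following meaning. For each $\delta>0$, there is a constant $M$ such that, for large $m$, the inequality holds for all neurons and times simultaneously with probability at least $1-\delta$. We enlarge $M$ freely and allow the constants in $C$ and $O(\cdot)$ to depend on it.

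The next lemma is the standard linearization, arranged so that the limiting residual is independent of the variables describing the neurons. It is proved in Appendix B.

**Lemma 1 (Linearization).** On an enlarged probability space, there are variables $b_1,\dots,b_m$ and $\bar f\sim\mathcal N(0,\Gamma)$ with the following properties. The pairs $\omega_k=(b_k,z_k(0))$ are i.i.d. with law $\gamma$ and independent of $\bar f$. With $R_k=1+\|\omega_k\|$ and $\bar r(s)=e^{-sK}(y-\bar f)$,
$$|a_k(s)-b_k|+|z_k(s)-z_k(0)|\le M\epsilon R_k,\tag{3}$$
$$|r(s)-\bar r(s)|\le M\epsilon,\qquad\int_0^\infty|a_k(s)r(s)-b_k\bar r(s)|\,ds\le M\epsilon R_k.\tag{4}$$

In particular, $\bar f$ is within $O_P(\epsilon)$ of the initial output on $X$, and $H_\infty$ exists with probability tending to one. Since $\max_kR_k=O_P(\sqrt\ell)$, we may also assume that $|\bar f|\le M$ and $MR_k\le\ell$.

**Definition 2 (Coefficients and early stopping).** Let
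$$\alpha(t)=\int_0^t\bar r(s)\,ds=K^{-1}(I-e^{-tK})(y-\bar f),$$
and set $\alpha_j=0$ for $j\notin X$. Let $t_*$ be the first time at which a coordinate of $\bar r$ vanishes. Almost surely, $t_*>0$.

The vector $\alpha(t)$ describes everything that the output has learned, since the closed-form NTK solution is $f_t-f_0=\sum_j\alpha_j(t)\,\Theta^{(L)}_\infty(\cdot,x_j)$.

Fix $t\in(0,\infty]$. For $S\subseteq X$, let $v_S=\sum_{j\in S}\alpha_j(t)\Theta e_j$, and let $H^{\rm lin}$ have rows $z_k^{\rm lin}=z_k(0)+\epsilon b_kv_{S(z_k(0))}$. By (3), the gates of neuron $k$ never change if $d(z_k(0))>M\epsilon R_k$. Hence (2) and (4) give
$$|z_k(t)-z_k^{\rm lin}|\le M\epsilon R_k\big(\epsilon+\mathbf 1\{d(z_k(0))\le M\epsilon R_k\}\big).\tag{5}$$
Squaring, summing and applying (1), we obtain $\|H_t-H^{\rm lin}\|_F=O_P(m^{-1/4})$.

## 5 Aggregate deviation

Part a) below confirms the observation of St-Arnaud et al. (2025). Parts b) and c) determine how much of this deviation reflects a change in distribution.

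**Theorem 1.** For every $t\in(0,\infty]$, the following hold.

a) $\|H_t-H_0\|_F$ converges in distribution to an almost surely positive random variable.

b) There is a matrix $\tilde H$ with the law of $H_0$, independent of $\bar f$, such that $\|H_t-\tilde H\|_F=O_P(m^{-1/4})$.

c) For each $\delta>0$, there is $c>0$ such that, for large $m$, every random matrix $H'$ with the law of $H_0$ satisfies $\mathbb P(\|H_t-H'\|_F\ge cm^{-1/4})\ge1-\delta$.

We obtain $\tilde H$ by imitating the movement of each neuron with a reflection, and rejecting the move when it crosses a kink. Combining an involution with a rejection step is a device from Metropolis sampling (Tierney, 1998).

**Lemma 2 (Untrained copy).** There are i.i.d. pairs $\tilde\omega_k=(\tilde b_k,\tilde z_k)$ with law $\gamma$, independent of $\bar f$, such that $\|\tilde\omega_k\|=\|\omega_k\|$, $|\tilde z_k-z_k(0)|\le M\epsilon R_k$ and
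$$|z_k(t)-\tilde z_k|\le M\epsilon R_k\big(\epsilon+\mathbf 1\{d(\tilde z_k)\le M\epsilon R_k\}\big).\tag{6}$$

*Proof.* Condition on $\bar f$. For $S\subseteq X$, let $J_S$ be the reflection along $(1,-\epsilon v_S/2)$ that is orthogonal for the norm $\|\cdot\|$. It preserves $\gamma$, and the second component of $J_S(b,z)$ is
$$z+\epsilon v_S\,\frac{b-\frac\epsilon2v_S^\top\Sigma^{-1}z}{1+\frac{\epsilon^2}4v_S^\top\Sigma^{-1}v_S}=z+\epsilon bv_S+O\big(\epsilon^2\|(b,z)\|\big).\tag{7}$$
Let $\mathcal C_S=\{(b,z):S(z)=S\}$. The sets $\mathcal C_S\cap J_S\mathcal C_S$ are disjoint, and each is invariant under its own $J_S$. Define $J=J_S$ on each such set, and let $J$ be the identity elsewhere. Then $J$ preserves both $\gamma$ and the norm. Put $\tilde\omega_k=J\omega_k$. The conditional law of these pairs is $\gamma^{\otimes m}$ for every value of $\bar f$.

By (7), the proposed move has length $O(\epsilon R_k)$. Together with (3), this bounds $|\tilde z_k-z_k(0)|$ and $|z_k(t)-\tilde z_k|$ by $M\epsilon R_k$. If $d(\tilde z_k)>M\epsilon R_k$ with $M$ large enough, the move is accepted and the gates never change. Then $\tilde z_k$ and $z_k(t)$ are both within $O(\epsilon^2R_k)$ of $z_k^{\rm lin}$. ∎

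*Proof of Theorem 1.* By (5) and the conditional law of large numbers,
$$\|H_t-H_0\|_F^2=\int|v_{S(z)}|^2\,d\mu(z)+o_P(1).$$
The integral is almost surely positive, because $\alpha(t)$ is a nondegenerate Gaussian vector on $X$. This proves a). Part b) follows from (6) and (1), with $\tilde H$ the matrix of rows $\tilde z_k$.

For c), fix $j\in X$. Lemma 4 b) below gives $c_1>0$ such that, with probability at least $1-\delta/2$, column $j$ of $H_t$ contains at least $2c_1\sqrt m$ exact zeros. By Markov's inequality, there is $c_2>0$ such that, with probability at least $1-\delta/2$, at most $c_1\sqrt m$ entries in column $j$ of $H'$ lie in $[-c_2\epsilon,c_2\epsilon]$. On both events, $\|H_t-H'\|_F^2\ge c_1c_2^2m^{-1/2}$. ∎

For an observer who does know $H_0$, the aggregate norm used by St-Arnaud et al. (2025) detects training at the optimal noise scale.

**Proposition 1.** The total variation distance between $(H_0,H_t+\eta\Xi)$ and $(H_0,H_0+\eta\Xi)$ tends to $1$ if $m\eta^4\to0$, and to $0$ if $m\eta^4\to\infty$.

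*Proof.* In the first case, $\|H_t+\eta\Xi-H_0\|_F^2-mN\eta^2=\|H_t-H_0\|_F^2+o_P(1)$. The same statistic is $o_P(1)$ without training, so Theorem 1 a) applies.

In the second case, (5) and the shift bound allow us to replace $H_t$ by $H^{\rm lin}$. Given $(H_0,\bar f)$, the rows of $H^{\rm lin}+\eta\Xi$ are independent Gaussians with means $z_k(0)$ and covariances of the form $\eta^2I+\epsilon^2v_Sv_S^\top$. Their total Kullback–Leibler divergence from the untrained rows is at most $m\epsilon^4\eta^{-4}\max_S|v_S|^4=o_P(1)$. ∎

## 6 Features as the noise increases

We now suppose that only
$$Y=H_t+\eta\Xi$$
is observed. The observer knows the pool, the architecture and $\eta$, but not $X$, $y$, $t$, the output weights or the initialization. We state and discuss the main results before proving them.

**Theorem 2 (Noise threshold).** Let $L\ge2$ and $t\in(0,\infty]$.

a) Suppose that $m\eta^3\to\infty$. If $Y_0$ has the law of $H_0+\eta\Xi$ and is independent of $\bar f$, then
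$$\mathrm{TV}\big((Y,\bar f),(Y_0,\bar f)\big)\to0.$$

b) Suppose that $m\eta^3\to0$. There are estimators $\hat X$ and $\hat\alpha$ based on $Y$ such that $\mathbb P(\hat X=X)\to1$. If $\Theta_{ij}\ne0$ for all $i,j\in X$, then also
$$\mathbf 1\{t<t_*\}\,\min_\pm|\hat\alpha\pm\alpha(t)|\to0\quad\text{in probability}.$$

In case a), any downstream method with a bounded loss has asymptotically the same risk on $Y$ as on untrained embeddings. In case b), the global sign is unavoidable, since negating the labels and the output weights negates $\alpha$ and leaves the layer unchanged.

The exponent has a simple interpretation. About $\sqrt m$ neurons start within $\epsilon$ of a kink, and each ends at distance of order $\epsilon$ from its untrained copy. Their total displacement is therefore of order one. A window of width $\eta$ around the kink contains about $m\eta$ neurons, and the sum of their positions fluctuates by $\sqrt{m\eta^3}$. Part a) says that no other statistic improves on this comparison.

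For one-hot inputs and $L\ge3$, the recursion in Section 3 gives $\Theta_{ij}>0$, so all of part b) applies. For $L=2$, the matrix $\Theta$ is diagonal, and the relative signs are lost at a much smaller noise level.

**Theorem 3 (One hidden layer).** Let $L=2$, let the inputs be orthogonal, and suppose that $m\eta^2\to\infty$. On the event $\{t<t_*\}$, the conditional law of $Y$ given $\bar f$ is within $o_P(1)$, in total variation, of a law with independent entries. Under that law, the distribution of column $j$ depends on $(X,y,t,\bar f)$ only through $|\alpha_j(t)|$.

**Example 1.** Train on two one-hot tokens whose labels are $(\Lambda,\Lambda)$ or $(\Lambda,-\Lambda)$, with equal probability. The task is to decide from their embeddings whether the labels agree. Take $\eta=m^{-2/5}$, and let $m\to\infty$, then $t\to0$, then $\Lambda\to\infty$. As $t\to0$, we have $\mathbb P(t<t_*)\to1$, and the Gaussian vector $\alpha(t)/t$ converges in total variation to $y-\bar f$.

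With two or more hidden layers, Theorem 2 b) recovers the sign of $\alpha_1\alpha_2$, so the error probability tends to $0$.

With one hidden layer, Theorem 3 shows that no test improves on one that observes $(\Lambda-\bar f_1,\Lambda\mp\bar f_2)$. Here $\bar f_1$ and $\bar f_2$ have correlation $1/\pi$. The limiting error is therefore at least $\frac12-\frac1\pi\arcsin\frac1\pi\approx0.40$.

If the noise is raised to $\eta=m^{-3/10}$, the limiting error is $\frac12$ at every depth.

### 6.1 Auxiliary results and definitions

Theorem 1 b) and the shift bound would hide training only for $\eta\gg m^{-1/4}$. To reach $m^{-1/3}$, we must use the fact that the observer cannot identify the neurons that met a kink. Their displacements depend on all the other neurons through the residual. The following lemma allows any such dependence.

**Lemma 3 (Hiding dependent perturbations).** Let $(\tilde z_k,\rho_k)$ be i.i.d., with $\tilde z_k\sim\mu$ and $0\le\rho_k\le\eta$, and let $\tilde H$ have rows $\tilde z_k$. Define $w$ by
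$$w(u)\varphi(u)=\eta^{-N-1}\,\mathbb E\big[\rho_1\mathbf 1\{|\tilde z_1-u|_\infty\le\eta\}\big].$$
Let $H$ be any random matrix whose rows satisfy $|z_k-\tilde z_k|\le\rho_k$, with $\Xi$ independent of all these variables. Then
$$\mathrm{TV}(H+\eta\Xi,\tilde H+\eta\Xi)^2\le\Big(1+4^NN^2\int w^2\,d\mu\Big)^m-1.$$

*Proof.* Take a measurable $F$ with values in $[0,1]$, and let $G(Z)=\mathbb EF(Z+\eta\Xi)$. For each multi-index $\nu$, we have $\eta^{|\nu|}\partial^\nu G(Z)=\mathbb E[F(Z+\eta\Xi)\,\mathrm{He}_\nu(\Xi)]$, where $\mathrm{He}_\nu$ is the Hermite polynomial of squared norm $\nu!$. Bessel's inequality gives
$$\sum_\nu\frac{\eta^{2|\nu|}}{\nu!}\big(\partial^\nu G(Z)\big)^2\le1\qquad\text{for every }Z.\tag{8}$$

On an interval of length $2\eta$, a smooth function satisfies $\sup|\phi|\le\eta^{-1}\int|\phi|+\int|\phi'|$. Apply this in each coordinate to the first derivatives of a smooth $\phi:\mathbb R^N\to\mathbb R$. For $|h|\le\rho\le\eta$, we obtain
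$$|\phi(z+h)-\phi(z)|\le\frac{N\rho}{\eta^{N+1}}\sum_{0\ne\nu\in\{0,1,2\}^N}\eta^{|\nu|}\int_{|u-z|_\infty\le\eta}|\partial^\nu\phi(u)|\,du.\tag{9}$$

Fix a realization. Let $\Delta_k$ be the difference operator that shifts row $k$ by the vector $z_k-\tilde z_k$. These operators commute with each other and with derivatives, and
$$G(H)-G(\tilde H)=\sum_{\emptyset\ne A\subseteq[m]}\Big(\prod_{k\in A}\Delta_k\Big)G(\tilde H).$$
Apply (9) successively to the rows in $A$. The resulting bound involves only the independent pairs $(\tilde z_k,\rho_k)$. Taking expectations, we find
$$\mathbb E|G(H)-G(\tilde H)|\le\int\sum_\nu\eta^{|\nu|}|\partial^\nu G(Z)|\prod_{k:\,\nu_k\ne0}Nw(Z_k)\;d\mu^{\otimes m}(Z),$$
where $\nu=(\nu_1,\dots,\nu_m)$ ranges over the nonzero elements of $(\{0,1,2\}^N)^m$. By Cauchy–Schwarz and (8), the square of the right side is at most
$$\sum_\nu\prod_{k:\,\nu_k\ne0}\Big(\nu_k!\,N^2\int w^2\,d\mu\Big).$$
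The sum of $\nu_k!$ over $\{0,1,2\}^N$ equals $4^N$, which proves the claim. ∎

For recovery, we compute the total displacement of the neurons near one kink.

**Definition 3.** For $j\in[N]$ and $S\subseteq[N]\setminus\{j\}$, let
$$O_{j,S}=\{u\in\mathbb R^N:\ u_i>0\text{ for }i\in S,\ \ u_i\le0\text{ for }i\notin S\cup\{j\}\}.$$
Let $p_{j,S}>0$ be the $(N-1)$-dimensional integral of $\varphi$ over $O_{j,S}\cap\{u_j=0\}$. Let $B_{j,S}$ be the set of neurons with $z_k(0)\in O_{j,S}$, $|z_{kj}(0)|\le2\epsilon\ell$ and $|z_{ki}(0)|>\tau$ for all $i\ne j$. With $\tilde z_k$ from Lemma 2, put
$$D_{j,S}=\frac1{p_{j,S}}\sum_{k\in B_{j,S}}\big(z_{kj}(t)-\tilde z_{kj}\big).$$

**Lemma 4 (Displacement at a kink).**

a) If $j\notin X$, then $D_{j,S}=O_P(\epsilon\ell^2)$.

b) Let $j\in X$ and $W_s=\Theta_{jj}\alpha_j(s)$. Let $W^-$ and $W^+$ be the minimum and maximum of $W$ on $[0,t]$. Then $W^-<W^+$ almost surely, and
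$$D_{j,\emptyset}=-\tfrac14\big[(W_t-W^-)^2+(W^+-W_t)^2\big]+o_P(1).$$
Moreover, column $j$ of $H_t$ has at least $\sqrt m\,\big(p_{j,\emptyset}(W^+-W^-)/\sqrt{2\pi}+o_P(1)\big)$ exact zeros.

c) Let also $i\in X\setminus\{j\}$ with $\Theta_{ij}\ne0$. Put $U_s=\Theta_{ij}\alpha_i(s)$ and $A=\int_0^tW\,dU$. On $\{t<t_*\}$, the number $A$ is nonzero, it has the sign of $\Theta_{ij}\alpha_i(t)\alpha_j(t)$, and
$$\operatorname{sign}(A)\,\big(D_{j,\emptyset}-D_{j,\{i\}}\big)\ge\tfrac12|A|+o_P(1).$$

*Proof.* Write $B=B_{j,S}$ and $p=p_{j,S}$, and note that $|B|=O_P(\sqrt m\,\ell)$. In case a), each $k\in B$ has $d(z_k(0))>\tau$, so its contribution is $O(\epsilon^2\ell)$ by (6). This proves a).

For the other parts, condition on $\bar f$. Take $S=\emptyset$ with $U=0$, or $S=\{i\}$, and put $V=U+W$. For $k\in B$, only gate $j$ can change. By (2) and (4), the variable $\zeta_k(s)=z_{kj}(s)/\epsilon$ satisfies
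$$\zeta_k(s)=\zeta_k(0)+b_kU_s+b_k\int_0^sg_{kj}\,dW+O(\epsilon\ell).\tag{10}$$

We evaluate sums over $B$ as follows. If $|\phi(b,\zeta)|\le C(1+|b|)\mathbf 1\{|\zeta|\le C|b|\}$, then
$$\frac\epsilon p\sum_{k\in B}\phi(b_k,\zeta_k(0))\to\mathbb E_{b\sim\mathcal N(0,1)}\int\phi(b,\zeta)\,d\zeta\quad\text{in probability}.\tag{11}$$
Indeed, the $\omega_k$ are i.i.d., the mean converges by dominated convergence, and the variance is $O(\epsilon)$.

Two kinds of error are negligible in these sums. Errors of size $O(\epsilon\ell)$ per neuron contribute $O_P(\epsilon\ell^2)$. Also, for any threshold depending on $b_k$ and $\bar f$, the expected number of neurons with $\zeta_k(0)$ within $O(\epsilon\ell)$ of it is $O(\ell)$, and each contributes $O(\epsilon\ell)$. This estimate is uniform in the threshold, so it remains valid after integration against $dW$. We omit both kinds of error below, and write $b=b_k$ and $\zeta=\zeta_k(0)$.

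Let $\zeta_k^{\rm lin}=\zeta+bU_t+bW_t\mathbf 1\{\zeta>0\}$. By (7), $\tilde z_{kj}/\epsilon$ equals $\zeta_k^{\rm lin}$ if this number has the sign of $\zeta$, and equals $\zeta$ otherwise. Thus $\zeta_k^{\rm lin}-\tilde z_{kj}/\epsilon$ is $bV_t$ for $0<\zeta<-bV_t$, is $bU_t$ for $-bU_t<\zeta<0$, and is zero otherwise. By (11),
$$D_{j,S}=\tfrac12(U_t^2-V_t^2)+I+o_P(1),\qquad I=\frac\epsilon p\sum_{k\in B}\big(\zeta_k(t)-\zeta_k^{\rm lin}\big).\tag{12}$$

*Proof of b).* We have $W^-<W^+$ because $\bar r_j(0)\ne0$ almost surely. A neuron with $\zeta<0$ does not move. A neuron with $\zeta>0$ follows $\zeta+bW_s$ until it reaches zero, and then stays there. It reaches zero when $\zeta\le c(b):=\max_{s\le t}(-bW_s)$. Since $\mathbb E\,c(b)=(W^+-W^-)/\sqrt{2\pi}$, (11) gives the count of zeros. It also gives
$$I\to-\mathbb E\int_0^{c(b)}(\zeta+bW_t)\,d\zeta=\tfrac12W_t^2-\tfrac14\big[(W_t-W^-)^2+(W^+-W_t)^2\big].$$
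Substituting in (12) proves b).

*Proof of c).* On $\{t<t_*\}$, both $U$ and $W$ start at zero and are strictly monotone on $[0,t]$. This gives the sign of $A$, and b) reduces to $D_{j,\emptyset}=-W_t^2/4+o_P(1)$. Negating $b$, $U$ and $W$ together changes none of the formulas, so we assume that $W$ increases. By (10),
$$\zeta_k(t)-\zeta_k^{\rm lin}=\int_0^tb\,\big(g_{kj}(s)-\mathbf 1\{\zeta>0\}\big)\,dW_s.\tag{13}$$

Suppose first that $U$ increases. If $b>0$ and $\zeta<-bU_s$, the neuron stays negative up to time $s$. For $b>0$, the integrand in (13) is therefore at most $b\,\mathbf 1\{-bU_s\le\zeta\le0\}$. If $b<0$ and $\zeta>|b|V_s$, the neuron is positive at time $s$. For $b<0$, the integrand is therefore at most $|b|\mathbf 1\{0<\zeta\le|b|V_s\}$. Hence $I\le\frac12\int_0^t(U+V)\,dW+o_P(1)$. Integration by parts in (12) gives
$$D_{j,\{i\}}\le-\tfrac14W_t^2-A+o_P(1).$$

Suppose now that $U$ decreases. If $b>0$ and $\zeta>b|U_s|$, the neuron is positive at time $s$. By (13), the neurons with $b>0$ contribute at least $\frac12\int_0^tU\,dW+o_P(1)$ to $I$.

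If $b<0$, then (10) gives $\zeta_k(t)\ge\zeta+bV_t$. While the neuron is negative, its increments are those of the increasing function $bU$, so we also have $\zeta_k(t)\ge\min(0,\zeta+bU_t)$. Combining the two bounds,
$$\zeta_k(t)-\zeta_k^{\rm lin}\ge|b|W_t\mathbf 1\{\zeta>0\}-\min\big(|b|W_t,(\zeta+bU_t)_+\big).$$
The integral of the right side over $\zeta$ is $b^2W_t(U_t+W_t/2)$. These neurons thus contribute at least $\frac12W_t(U_t+W_t/2)+o_P(1)$ to $I$. By (12),
$$D_{j,\{i\}}\ge-\tfrac14W_t^2-\tfrac12A+o_P(1).$$
Since $A>0$ in the first case and $A<0$ in the second, c) follows. ∎

### 6.2 Proof of Theorem 2

**Proof of a).** Adding independent noise cannot increase total variation, so we may assume that $m^{-1/3}\le\eta\le1/\ell$. Fix $\delta>0$ and the corresponding $M$. With $R(b,z)=1+\|(b,z)\|$, define
$$\rho(b,z)=\mathbf 1\{R\le\ell\}\,M\epsilon R\,\big(\epsilon+\mathbf 1\{d(z)\le M\epsilon R\}\big),\qquad\rho_k=\rho(\tilde\omega_k).$$
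For large $m$, we have $\rho_k\le\eta$. By (6), the event that $|z_k(t)-\tilde z_k|\le\rho_k$ for all $k$ has probability at least $1-\delta$. Put $H=H_t$ on this event and $H=\tilde H$ otherwise. We apply Lemma 3 conditionally on $\bar f$, with
$$w(u)\varphi(u)=\eta^{-N-1}\,\mathbb E_b\int_{|z-u|_\infty\le\eta}\rho(b,z)\varphi(z)\,dz.$$

Where the integrand is nonzero, $|z|\le C\ell$. Since $\eta\ell\le1$, it follows that $\varphi(z)\le C\varphi(u)$ and $R(b,z)\le CR(b,u)$. The term containing $d(z)$ vanishes unless $d(u)\le2\eta$. It is then supported on a part of the cube of volume at most $C\epsilon R(b,u)\eta^{N-1}$. Therefore
$$w(u)\le C(1+|u|)^2\Big(\frac{\epsilon^2}\eta+\frac{\epsilon^2}{\eta^2}\mathbf 1\{d(u)\le2\eta\}\Big).$$
By (1),
$$m\int w^2\,d\mu\le Cm\epsilon^4\eta^{-3}=\frac C{m\eta^3}\to0.$$
Lemma 3 shows that $(Y,\bar f)$ is within $\delta+o(1)$ of $(\tilde H+\eta\Xi,\bar f)$ in total variation. The latter pair has the law of $(Y_0,\bar f)$, and $\delta$ is arbitrary. ∎

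**Proof of b).** The observer can add noise, so we may assume that $m^{-2/5}\le\eta\le m^{-1/3}$. Let $\kappa=(m\eta^3)^{1/4}$. Then $\kappa\to0$ and $\kappa\ge m^{-1/20}$. Define
$$\psi(u)=(\eta-|u-\eta|)_+,\qquad\chi(u)=\psi(u_j)\mathbf 1\{u\in O_{j,S}\}.$$
For a standard normal $\xi$, let $c_0=\mathbb P(0<\xi<1)-\mathbb P(1<\xi<2)>0$. Our statistics are
$$T_{j,S}=\frac1{c_0\,p_{j,S}}\sum_{k=1}^m\Big(\chi(Y_k)-\mathbb E\,\chi\big(z_1(0)+\eta\Xi_1\big)\Big).$$
They are computable from $Y$, $\Sigma$ and $\eta$. We claim that
$$T_{j,S}=D_{j,S}+o_P(\kappa).\tag{14}$$

Let $\bar\chi(z)=\mathbb E\,\chi(z+\eta\Xi_1)$ and $\bar\psi(u)=\mathbb E\,\psi(u+\eta\xi)$. Then $\bar\chi(z)=\bar\psi(z_j)\,\mathbb P(z+\eta\Xi_1\in O_{j,S})$, and
$$0\le\bar\psi\le\eta,\qquad|\bar\psi'|\le1,\qquad|\bar\psi''|\le C/\eta,\qquad\bar\psi'(0)=c_0.$$
The probability factor is $(C/\eta)$-Lipschitz, so $\bar\chi$ is $C$-Lipschitz. Split the sum defining $T_{j,S}$ into
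$$\sum_k\big[\chi(Y_k)-\bar\chi(z_k(t))\big]+\sum_k\big[\bar\chi(\tilde z_k)-\mathbb E\bar\chi(\tilde z_k)\big]+\sum_k\big[\bar\chi(z_k(t))-\bar\chi(\tilde z_k)\big].$$

Given the training trajectory, the first sum has independent centered terms. Since $|z_k(t)-z_k(0)|\le\eta$, its conditional variance is at most
$$\eta^2\sum_k\mathbb P\big(|z_{kj}(0)+\eta\Xi_{kj}|\le3\eta\mid H_0\big)=O_P(m\eta^3).$$
The second sum has i.i.d. centered terms and variance $O(m\eta^3)$. Both sums are thus $O_P(\kappa^2)$.

For the third sum, we classify the neurons by the absolute values of the coordinates of $z_k(0)$.

1. Coordinate $j$ exceeds $\tau$. By the Gaussian tail bound, both values of $\bar\chi$ are at most $m^{-2}$.
2. Coordinate $j$ is at most $\tau$, and all coordinates exceed $2\epsilon\ell$. There are $O_P(m\tau)$ such neurons. Each contributes $O(\epsilon^2\ell)$ by (6), for a total of $O_P(\tau\ell)$.
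3. One coordinate is at most $2\epsilon\ell$, and a different one is at most $\tau$. There are $O_P(m\epsilon\ell\tau)$ such neurons. Each contributes $O(\epsilon\ell)$, for a total of $O_P(\tau\ell^2)$.
4. For all remaining neurons, coordinate $j$ is at most $2\epsilon\ell$ and the others exceed $\tau$. The probability factor is then within $m^{-2}$ of $\mathbf 1\{k\in B_{j,S}\}$. By Taylor's formula, the contribution is
$$c_0\big(z_{kj}(t)-\tilde z_{kj}\big)\mathbf 1\{k\in B_{j,S}\}+O(\epsilon^2\ell^2/\eta).$$
There are $O_P(m\epsilon\ell)$ such neurons, so the errors total $O_P(m^{-1/10}\ell^3)$.

All these errors are $o_P(\kappa)$, which proves (14).

Now set $\hat X=\{j:T_{j,\emptyset}<-\kappa\}$. By (14) and parts a) and b) of Lemma 4, $\mathbb P(\hat X=X)\to1$. Let $\hat\alpha$ vanish outside $\hat X$, and on $\hat X$ put
$$|\hat\alpha_i|=\frac{2\sqrt{-T_{i,\emptyset}}}{\Theta_{ii}}.$$
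On $\{t<t_*\}$, Lemma 4 b) gives $|\hat\alpha_i|=|\alpha_i(t)|+o_P(1)$. Finally, let $j=\min\hat X$. Take $\hat\alpha_j>0$, and give each other $\hat\alpha_i$ the sign of $\Theta_{ij}(T_{j,\emptyset}-T_{j,\{i\}})$. By Lemma 4 c), the probability that $t<t_*$ and that this sign differs from that of $\alpha_i(t)\alpha_j(t)$ tends to zero. ∎

### 6.3 Proof of Theorem 3

Adding independent noise preserves the conclusion, so assume that $\eta\le1$. Here $\Sigma=\Theta$ is diagonal, and (2) becomes $\dot z_{kj}=\epsilon\Theta_{jj}a_kr_jg_{kj}$ for $j\in X$. The other columns do not move. Define
$$F_c(z)=\begin{cases}z,&z\le0,\\(z+c)_+,&z>0.\end{cases}$$

On $\{t<t_*\}$, outside an event of vanishing probability, (4) shows that no $r_j$ changes sign on $[0,t]$. If $|b_k|>M\epsilon R_k$, then $a_k$ does not change sign either. In that case, $z_{kj}(t)=F_c(z_{kj}(0))$ with $c=\epsilon\Theta_{jj}\int_0^ta_kr_j\,ds$. If $|b_k|\le M\epsilon R_k$, the whole movement is $O(\epsilon^2R_k)$. In both cases, (4) gives
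$$z_{kj}(t)=F_{\epsilon b_k\Theta_{jj}\alpha_j(t)}\big(z_{kj}(0)\big)+O(\epsilon^2R_k).$$
The error matrix has Frobenius norm $O_P(\epsilon)=o_P(\eta)$, so the shift bound allows us to drop it. We also replace $b_k$ by $b_k\mathbf 1\{|b_k|\le\ell\}$, which changes nothing with probability tending to one. Given $\bar f$, the resulting noisy rows are i.i.d. We compare their density $P$ with the product $Q$ of its marginals.

Let $\mu_j=\mathcal N(0,\Sigma_{jj})$, with density $\varphi_j$, and let $q_j$ be the density of $\mathcal N(0,\Sigma_{jj}+\eta^2)$. For $|c|\le1$, the image of $\mu_j$ under $F_c$ is
$$\mu_j+\big(\varphi_j(z-c)-\varphi_j(z)\big)\mathbf 1\{z>0\}\,dz+\beta_c,$$
where $\beta_c$ is a signed measure on $[0,1]$ of total variation at most $C|c|$.

Convolve with the noise and divide by $q_j$. Before convolution, the middle term has a relative density of norm at most $C|c|$ in $L^2(\mu_j)$. By Jensen's inequality, the same bound holds afterwards in $L^2(q_j)$. A unit mass in $[0,1]$ produces a function of norm at most $C\eta^{-1/2}$, by a Gaussian integral. Thus, given $b$, coordinate $j$ of a row has density $q_j(1+E_{j,b})$, where
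$$\|E_{j,b}\|_{L^2(q_j)}\le C\epsilon|b|\,\eta^{-1/2}.$$
The coordinates are independent given $b$. With $q=\prod_jq_j$, we therefore have
$$\frac{P-Q}q=\mathbb E_b\prod_j(1+E_{j,b})-\prod_j\big(1+\mathbb E_bE_{j,b}\big).$$
The terms of degree zero and one cancel. Each remaining term contains at least two factors in different variables, so $\|(P-Q)/q\|_{L^2(q)}\le C\epsilon^2/\eta$.

We also have $Q\ge q/C$. It suffices to check this for each marginal before adding noise. The density is unchanged for $z<0$. For $z>1$, shifts $c\in[0,1]$ give $\varphi_j(z-c)\ge\varphi_j(z)$. For $0<z\le1$, shifts $c\in[-1,0]$ give $\varphi_j(z-c)\ge\varphi_j(z)/C$. Each of these two ranges of $c$ has probability at least one half.

It follows that $\chi^2(P\,\|\,Q)\le C\epsilon^4/\eta^2$, and hence
$$\mathrm{TV}(P^{\otimes m},Q^{\otimes m})^2\le\Big(1+\frac C{m^2\eta^2}\Big)^m-1\to0.$$
Since $b$ is symmetric, the $j$-th factor of $Q$ depends on $\alpha_j(t)$ only through its absolute value. ∎

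## 7 Conclusion

We determined the scale of the features identified by St-Arnaud et al. (2025). All but $m^{-1/4}$ of the aggregate deviation can be reproduced without changing the distribution of the layer, and what remains is detectable up to noise of order $m^{-1/3}$ and no further. For one-hot inputs under early stopping, a second hidden layer makes the relative signs of the learned coefficients recoverable throughout the range $m^{-1/2}\ll\eta\ll m^{-1/3}$, which supports their argument about depth.

Several questions remain. Our pool is fixed, and the constants can grow exponentially with its size. We have not computed the limiting error at $\eta\asymp m^{-1/3}$. Finally, the training set is recovered at every stopping time, but we prove recovery of the coefficients only before a residual first changes sign.

## References

- L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
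- S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
- A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
- N. Haim, G. Vardi, G. Yehudai, O. Shamir and M. Irani. Reconstructing training data from trained neural networks. *NeurIPS*, 2022.
- J. Hron, R. Novak, J. Pennington and J. Sohl-Dickstein. Wide Bayesian neural networks have a simple weight posterior: theory and accelerated sampling. *ICML*, 2022.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- N. Loo, R. Hasani, M. Lechner, A. Amini and D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. *ICLR*, 2024.
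- Y. Shen, Z. Wang, J. Qian and Q. Lei. Data reconstruction: identifiability and optimization with sample splitting. arXiv:2602.08723, 2026.
- G. Smorodinsky, G. Vardi and I. Safran. Provable privacy attacks on trained shallow neural networks. arXiv:2410.07632, 2024.
- W. St-Arnaud, M. Carvalho and G. Farnadi. Revisiting the Neural Tangent Kernel: the role of large width and depth. arXiv:2511.07272, 2025.
- L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. *Annals of Applied Probability*, 8(1):1–9, 1998.
- F. Williams, M. Trager, D. Panozzo, C. Silva, D. Zorin and J. Bruna. Gradient dynamics of shallow univariate ReLU networks. *NeurIPS*, 2019.
- G. Yang and E. Hu. Tensor Programs IV: feature learning in infinite-width neural networks. *ICML*, 2021.

## Appendix A. Theoretical assumptions

**Kernels.** For nonzero, pairwise non-colinear inputs, the functions $u\mapsto\sigma(u^\top x_j)$ have kinks on distinct hyperplanes. They are therefore linearly independent, and $\Sigma^{(2)}$ is positive definite on the pool. If $z$ is a nondegenerate Gaussian vector, the variables $\sigma(z_j)$ are linearly independent. Positive definiteness thus passes from $\Sigma^{(l)}$ to $\Sigma^{(l+1)}$. The Schur product theorem gives $\Theta^{(l)}_\infty\succeq\Sigma^{(l)}$.

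**Solutions.** An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence $\frac d{ds}\sigma(z_{kj})=g_{kj}\dot z_{kj}$ almost everywhere, and every solution of (2) satisfies
$$\dot r=-K_sr,\qquad(K_s)_{ij}=\frac1m\sum_k\big[\sigma(z_{ki})\sigma(z_{kj})+a_k^2g_{ki}g_{kj}\Theta_{ij}\big].\tag{15}$$
Since $K_s\succeq0$, the norm $|r|$ does not increase, and solutions cannot blow up in finite time. The differential inclusion associated with (2) is upper semicontinuous with nonempty compact convex values, so it has solutions (Filippov, 1988). To enforce the rule for inactive neurons, freeze each neuron when it first becomes inactive on all of $X$, and restart the remaining system. At most $m$ restarts are needed.

## Appendix B. Proof of Lemma 1

We combine the gate-counting argument of Du et al. (2019) with Gaussian resampling, known in kriging as Matheron's rule.

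Let $\Phi$ be the $m\times n$ matrix with entries $\epsilon\sigma(z_{kj}(0))$, and let $\hat\Gamma=\Phi^\top\Phi=\Gamma+O_P(\epsilon)$. Choose a polar decomposition $\Phi=\Pi\hat\Gamma^{1/2}$, measurably in $H_0$, with $\Pi^\top\Pi=I_n$. Take an independent $\xi'\sim\mathcal N(0,I_n)$ and define
$$\xi=\Pi^\top a(0),\qquad b=a(0)+\Pi(\xi'-\xi),\qquad\bar f=\Gamma^{1/2}\xi.$$
Given $H_0$, the vectors $b$ and $\xi$ are independent standard Gaussians. This proves the distributional statements. The initial output on $X$ is $\hat\Gamma^{1/2}\xi=\bar f+O_P(\epsilon)$. Moreover, $\Pi=\Phi\hat\Gamma^{-1/2}$ with probability tending to one, so $|b_k-a_k(0)|\le M\epsilon|z_k(0)|$.

Write $\theta_k=(a_k,z_k)$, and let $\lambda>0$ be the smallest eigenvalue of $K$. Since $r(0)=O_P(1)$, we may work on the event $|r(0)|\le A$ for a large constant $A$. Let $s_1$ be the first time at which $\int_0^s|r|=3A/\lambda$. By (2), $|\dot\theta_k|\le C\epsilon|r||\theta_k|$. Grönwall's inequality gives
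$$|\theta_k(s)-\theta_k(0)|\le C_A\epsilon|\theta_k(0)|\qquad(s\le s_1).$$
On this interval, a gate of neuron $k$ can change only if $d(z_k(0))\le C_A\epsilon|\theta_k(0)|$. By (15) and (1),
$$\sup_{s\le s_1}\|K_s-K_0\|\le\frac{C'_A}m\sum_k|\theta_k(0)|^2\Big(\epsilon+\mathbf 1\{d(z_k(0))\le C_A\epsilon|\theta_k(0)|\}\Big)=O_P(\epsilon).$$
Also, $K_0=K+O_P(\epsilon)$. Outside an event of vanishing probability, we therefore have $|r(s)|\le Ae^{-\lambda s/2}$ for $s\le s_1$. This forces $s_1=\infty$ and proves (3).

Finally, Duhamel's formula gives
$$r(s)-\bar r(s)=e^{-sK}\big(r(0)-\bar r(0)\big)+\int_0^se^{-(s-u)K}(K-K_u)r(u)\,du,$$
so $|r(s)-\bar r(s)|\le M\epsilon e^{-\lambda s/2}$. Together with (3) and the identity $a_kr-b_k\bar r=(a_k-b_k)r+b_k(r-\bar r)$, this proves (4). ∎
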